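\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The exact time threshold for prescribed-time boundary control\\ of nonuniform flexible strings from tip measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines all times in which a string with a tip mass can be brought to rest by a controller that acts at the tip and measures only the tip displacement, velocity, slope and slope rate. The density and tension ($C^2$, positive), the damping ($C^1$) and the foundation stiffness ($C^0$) may vary in space, and the initial states lie in $H^2\times H^1$. First, a Volterra transform in the time variable maps the string to a transport equation. Its kernel contains the echo of the string at the fixed end, whose duration within one round trip $2L$ is a number $\ell\in[0,2L]$. Next, we prove that prescribed-time (PT) stabilization of the energy in time $T$ is possible if and only if $T>2L$ and $T\ge 2L+\ell$. Necessity holds for all well-posed causal controllers, including nonlinear ones and those with unbounded gains. Sufficiency is obtained with a linear controller that has bounded gains and finite memory, and the closed loop is input-to-state stable with respect to sensor noise and input disturbances. Finally, we show that the threshold $2L+\ell$ equals $2L$ for the uniform undamped string, equals $4L$ for a generic string, and takes every value in between.
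\end{abstract}

\section{Introduction}
Cranes, hoists and tethers carry a payload on a long elastic cable, and it is rarely practical to place actuators or sensors anywhere but at an end. The model is then a wave equation coupled to the equation of motion of a mass, with input and output at the same point. For a uniform cable, Morg\"ul, Rao and Conrad \cite{MRC} obtained exponential decay by feeding back the velocity and the angular velocity of the tip. An exponentially stabilizing law for an overhead crane was given by d'Andr\'ea-Novel and Coron \cite{AC}.

Backstepping can give more than exponential decay. With full state feedback it brings $2\times2$ linear hyperbolic systems to rest in one round-trip time \cite{CVKB}. Hu and Olive \cite{HO} found the minimal time for such systems, and \cite{HOs} surveys the present theory of minimal control times. For a crane with a flexible cable, finite-time stabilization was proved in \cite{AMR} for constant tension and in \cite{WAR} for affine tension. Both laws use the distributed state, and their settling times depend on the initial data. When only boundary measurements are available, the standard design adds a backstepping observer, and the guaranteed settling time doubles \cite{VKC,AD}.

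In prescribed-time (PT) control the designer fixes the settling time in advance. The usual tool is a gain that diverges at that time \cite{SWHK}, and a PT design for hyperbolic PDE--ODE systems is given in \cite{IEPR}. Diverging gains are inherently sensitive to noise \cite{ASHG}. For finite-dimensional plants they can be avoided by periodic delayed feedback \cite{Kar,ZMC,ZF}. Our starting point is the paper of Zhang, Yang, Wang and Zhou \cite{ZYWZ}. Its main theorem asserts that the displacement of a uniform string with a tip mass can be driven to zero in $L^2$ at any time beyond the round-trip time. The controller uses the displacement of the whole string and a diverging gain, and disturbances and noise are left as open problems. We do not use the results of \cite{ZYWZ}; see Remark~\ref{r:source}.

To our knowledge, none of these works determines the least settling time of a given string when only its controlled end is observed. We solve this problem for the strings of Section~\ref{s:model}, with initial states in $H^2\times H^1$ and with the tip displacement, velocity, slope and slope rate as outputs. Let $2L$ be the round-trip time. The contributions are as follows.
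\begin{itemize}
\item The energy can be driven to zero in time $T$ from tip measurements if and only if $T>2L$ and $T\ge2L+\ell$, where $\ell$ is the right end of the support of an explicit kernel (Theorem~\ref{t:main}). The lower bound covers every well-posed causal controller. With state feedback the exact condition is $T>2L$ (Corollary~\ref{c:state}).
\item Every feasible time is attained by a linear law with bounded gains and without an observer. The string is exactly at rest from time $T$ on, and noise and input disturbances act with finite gain and finite memory. For the uniform string of \cite{ZYWZ} one has $\ell=0$, so every $T>2L$ is reached without distributed sensing.
\item Every $\ell\in[0,2L]$ occurs. For analytic coefficients $\ell$ is $0$ or $2L$, according to a pointwise identity, and $\ell=2L$ is generic (Theorem~\ref{t:range}). Thus the doubling seen in observer-based designs is unavoidable for most strings, but not for all.
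\end{itemize}

\noindent\textbf{Notation.} Subscripts $x,z,t$ denote partial derivatives, $H^k$ is the usual Sobolev space, and $\|\cdot\|_\infty$ is the supremum norm. Disturbances and noise are extended by zero to $t<0$. Constants $C$ depend only on the parameters $L,m,b,\theta$ and on upper bounds for $\|a\|_{C^1}$ and $\|q\|_\infty$, all introduced below, unless stated otherwise.

\section{Mathematical model and preliminaries}\label{s:model}
Let $p(x,t)$, $0\le x\le1$, be the displacement of a string that is fixed at $x=0$ and carries a mass $M>0$ at $x=1$. Its kinetic and potential energies are
\[
E_k=\frac M2p_t(1,t)^2+\frac12\int_0^1\rho p_t^2\,dx,\qquad E_p=\frac12\int_0^1(T_fp_x^2+\kappa p^2)\,dx .
\]
With a viscous force $-\gamma p_t$ and a tip force $u$, Hamilton's principle gives
\begin{equation}\label{e:plant}
\begin{gathered}
\rho(x)p_{tt}=(T_f(x)p_x)_x-\gamma(x)p_t-\kappa(x)p,\\
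p(0,t)=0,\qquad T_f(1)p_x(1,t)+Mp_{tt}(1,t)=u(t).
\end{gathered}
\end{equation}
Throughout, $\rho,T_f\in C^2[0,1]$ are positive, and $\gamma\in C^1[0,1]$ and $\kappa\in C[0,1]$ have arbitrary signs. The model of \cite{ZYWZ} has constant $\rho,T_f$ and $\gamma=\kappa=0$.

Introduce the travel time $z(x)=\int_0^x\sqrt{\rho/T_f}$ and put $L=z(1)$. Regard $\zeta=(\rho T_f)^{1/4}$ as a function of $z$, and set $w=\zeta p$. Since $T_fp_x=\zeta w_z-\zeta'w$, system \eqref{e:plant} becomes
\begin{subequations}\label{e:w}
\begin{align}
w_{tt}-w_{zz}+2a(z)w_t+q(z)w&=0,\qquad 0<z<L,\label{e:wa}\\
w(0,t)&=0,\label{e:wb}\\
(mw_{tt}+w_z+bw)(L,t)&=U(t)+d(t),\label{e:wc}
\end{align}
\end{subequations}
where
\[
a=\frac{\gamma}{2\rho},\quad q=\frac\kappa\rho+\frac{\zeta''}{\zeta},\quad m=\frac{M}{\zeta(L)^2},\quad b=-\frac{\zeta'(L)}{\zeta(L)},\quad U=\frac{u}{\zeta(L)}.
\]
We have added an input disturbance $d$, which is zero unless it is mentioned. The state is $X(t)=(w,w_t)(\cdot,t)$, and $\|X\|$ is its norm in $H^2\times H^1$. The state space and the output are
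\[
\mathcal X=\{(w_0,w_1)\in H^2\times H^1:\ w_0(0)=w_1(0)=0\},\qquad Y(t)=(w,w_t,w_z,w_{zt})(L,t).
\]
The vector $Y$ is an invertible linear function of $(p,p_t,p_x,p_{xt})(1,t)$.

A \emph{wave} on a time interval $I$ is a solution of \eqref{e:wa} in $C(I;H^2)\cap C^1(I;H^1)\cap C^2(I;L^2)$. For a wave, the functions $\chi_\pm=w_{tt}\pm w_{zt}$ satisfy
\begin{equation}\label{e:chi}
(\partial_t\mp\partial_z)\chi_\pm=-a(\chi_++\chi_-)-qw_t .
\end{equation}
They therefore have $L^2_{\rm loc}(I)$ traces at every $z\in[0,L]$, which gives a meaning to \eqref{e:wc} and to $Y$. A \emph{solution} is a wave that satisfies \eqref{e:wb} and \eqref{e:wc}. A \emph{free motion} is a solution on $\mathbb R$ with $U=d=0$. We write
\[
\mathcal E(t,z_0)=\int_0^{z_0}(w_t^2+w_z^2+w^2)\,dz .
\]

\begin{definition}\label{d:ctrl}
A \emph{tip controller} on $[0,T)$ is a map $\mathcal C$ from output signals to inputs in $L^2_{\rm loc}[0,T)$ with the following properties for each $\tau\in(0,T)$. The restriction of $\mathcal CY$ to $(0,\tau)$ depends only on the restriction of $Y$ to $(0,\tau)$. For each $X_0\in\mathcal X$, system \eqref{e:w} with $U=\mathcal CY$ and $X(0)=X_0$ has exactly one solution on $[0,\tau]$.
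\end{definition}

No linearity, continuity or time invariance is required, and the gains may diverge at $T$.

\begin{definition}\label{d:PT}
The closed loop is \emph{PT stable in time $T$} if $\mathcal E(t,L)\to0$ as $t\uparrow T$ for every $X_0\in\mathcal X$.
\end{definition}

Unlike the definition in \cite{ZYWZ}, this one includes the velocity and the slope, so that the string comes to rest. The following three lemmas are of a classical kind and are proved in Appendix~B. The third rests on exchanging the roles of space and time, as in \cite{LR}.

\begin{lemma}\label{l:wp}
Let $\nu\in\{0,1\}$, $\tau>0$, $G\in L^2(0,\tau)$ and $f\in C_c^\infty(0,\infty)$. Let $\Gamma$ be a linear map from state trajectories to $L^\infty(0,\tau)$ with $|\Gamma X(t)|\le C_0\sup_{0\le s\le t}\|X(s)\|$. For each $X_0\in\mathcal X$ there is exactly one wave on $[0,\tau]$ with
\[
X(0)=X_0,\qquad w(0,t)=f(t),\qquad (w_{tt}+\nu w_{zt})(L,t)=\Gamma X(t)+G(t).
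\]
If $f=0$, then, with $C$ depending also on $\tau$ and $C_0$,
\[
\sup_{0\le t\le\tau}\|X(t)\|+\|\chi_\pm(L,\cdot)\|_{L^2(0,\tau)}\le C\big(\|X_0\|+\|G\|_{L^2(0,\tau)}\big).
\]
\end{lemma}

The open-loop system is the case $\nu=0$. Reversing time only changes the sign of $a$. Hence exactly one free motion passes through a given state in $\mathcal X$ at a given time.

\begin{lemma}\label{l:speed}
Let $w$ be a wave on $I$ and let $t_0\in I$.
\begin{itemize}
\item[(a)] If \eqref{e:wb} holds, then $\mathcal E(t,L-|t-t_0|)\le C\mathcal E(t_0,L)$ for $t\in I$ with $|t-t_0|\le L$. In particular, $X(t_0)$ determines $w_z(0,t)$ for these $t$.
\item[(b)] If \eqref{e:wc} holds with $U=d=0$, and $X(t_0)$ vanishes on $[\delta,L]$ for some $\delta\in[0,L)$, then $w(z,t)=0$ for $z\ge\delta+|t-t_0|$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:side}
A wave on $[t-L,t+L]$ with \eqref{e:wb} satisfies $\|X(t)\|\le C\|w_z(0,\cdot)\|_{H^1(t-L,t+L)}$.
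\end{lemma}

\begin{remark}\label{r:source}
The theorem in \cite{ZYWZ} is stated for $L^2$ initial displacements. For square integrable forces, however, $\mathcal X$ cannot be enlarged. A weak solution with $U\in L^2(0,T)$ that is at rest at time $T$ coincides, by uniqueness, with the backward solution from Lemma~\ref{l:wp}, so it starts in $\mathcal X$. We also cannot build on the argument of \cite{ZYWZ}. Its kernel equations omit the term $2\rho_0\int_0^xk_tp_t\,dy$ that appears in their derivation, and the positivity conditions in its Lyapunov estimate fail once the gain is large.
\end{remark}

\section{PT boundary controller design}
\subsection{The target system and its PT stability}
Set
\begin{equation}\label{e:g}
g=q+a'-a^2,\qquad \omega(z)=\exp\int_z^La,\qquad h_1=\omega^2g,\qquad h_2=\omega^{-2}.
\end{equation}
Equation \eqref{e:wa} can be written as $(\partial_t-\partial_z+a)(\partial_t+\partial_z+a)w=-gw$. Hence the continuous functions $\alpha=\omega(w_t+w_z+aw)$ and $\beta=w/\omega$ satisfy
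\begin{equation}\label{e:ab}
\alpha_z-\alpha_t=h_1\beta,\qquad \beta_z+\beta_t=h_2\alpha .
\end{equation}
The right-hand sides are continuous, so these equations hold classically along each characteristic. We write $\phi(t)=\alpha(0,t)$. Under \eqref{e:wb} we have $\phi=\omega(0)w_z(0,\cdot)$.

The usual backstepping transform integrates over space, and so it needs the distributed state. We integrate over past times at a fixed point:
\begin{equation}\label{e:tr}
\upsilon(z,t)=\alpha(z,t)+\int_0^\infty\big[k_1(z,s)\alpha(z,t-s)+k_2(z,s)\beta(z,t-s)\big]\,ds .
\end{equation}
The target system is the transport equation $\upsilon_t=\upsilon_z$, fed at $z=L$ by the solution of
\begin{equation}\label{e:target}
\dot\sigma(t)=-\mu(t)\sigma(t-\theta)+N(t),\qquad t>0 .
\end{equation}
Here $\theta>0$, the term $N$ collects the perturbations, and $\mu$ is the $2\theta$-periodic function with
\begin{equation}\label{e:mu}
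\mu(t)=0\ \text{ on }[0,\theta],\qquad \mu(t)=\frac2\theta\sin^2\frac{\pi t}{\theta}\ \text{ on }[\theta,2\theta].
\end{equation}
Values of $\sigma$ at negative times are never used. This scalar mechanism is the periodic delayed feedback of \cite{Kar,ZMC}. We need it in the following form.

\begin{theorem}\label{t:target}
For each $\sigma(0)\in\mathbb R$ and $N\in L^2_{\rm loc}[0,\infty)$, equation \eqref{e:target} has a unique solution, and
\[
\|\sigma\|_{H^1(t',t'')}\le C\|N\|_{L^2(t'-4\theta,\,t'')}\qquad\text{for }2\theta\le t'<t''.
\]
In particular, if $N=0$, the target system is at rest for $t\ge L+2\theta$.
\end{theorem}

\begin{proof}
Let $t_j=2j\theta$ and $I_j=[t_j,t_{j+1}]$. Integrating over the two halves of $I_j$ in turn gives the unique solution
\[
\sigma(t)=\sigma(t_j)\Big(1-\int_{t_j}^t\mu\Big)+\int_{t_j}^tN-\int_{t_j}^t\mu(s)\int_{t_j}^{s-\theta}N(r)\,dr\,ds,\qquad t\in I_j .
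\]
Since $\int_{I_j}\mu=1$, we get $|\sigma(t_{j+1})|\le2\|N\|_{L^1(I_j)}$. The formula and \eqref{e:target} then give $\|\sigma\|_{H^1(I_j)}\le C\|N\|_{L^2(I_{j-1}\cup I_j)}$ for $j\ge1$. By causality we may set $N=0$ after $t''$. Summing the squares over the intervals $I_j$ that meet $(t',t'')$ proves the estimate. If $N=0$, then $\sigma$ vanishes after $2\theta$, and transport across $[0,L]$ takes time $L$.
\end{proof}

\subsection{The kernel equations and their well-posedness}
We shall see that $\upsilon_t=\upsilon_z$ holds if
\[
\partial_zk_1=-h_2k_2,\qquad(\partial_z-2\partial_s)k_2=-h_1k_1,\qquad k_1(0,s)=0,\qquad k_2(z,0)=\tfrac12h_1(z).
\]
This is a Goursat problem of the type found in \cite{CVKB}. On the triangle $\mathbb D=\{z,s\ge0,\ 2z+s\le2L\}$ its integral form is
\begin{align}
k_1(z,s)&=-\int_0^zh_2(\xi)k_2(\xi,s)\,d\xi,\label{e:K1}\\
k_2(z,s)&=\tfrac12h_1(z+s/2)+\int_z^{z+s/2}h_1(\xi)k_1(\xi,s+2z-2\xi)\,d\xi.\label{e:K2}
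\end{align}
From its solution we define the \emph{echo} $R$, its tail $R^*$ and its \emph{duration} $\ell\in[0,2L]$:
\begin{equation}\label{e:R}
R(s)=\begin{cases}k_2(0,s),&0\le s<2L,\\0,&s\ge2L,\end{cases}\qquad
R^*(s)=\sup_{r\ge s}|R(r)|,\qquad \ell=\min\{s\ge0:R^*(s)=0\}.
\end{equation}
The minimum exists because $R$ is right continuous. The transform needs the kernels on the whole strip $[0,L]\times[0,\infty)$. There we require \eqref{e:K1} together with
\begin{equation}\label{e:K3}
k_2(z,s)=R(s+2z)-\int_0^zh_1(\xi)k_1(\xi,s+2z-2\xi)\,d\xi .
\end{equation}

\begin{theorem}\label{t:kernel}
Equations \eqref{e:K1}, \eqref{e:K2} have a unique continuous solution on $\mathbb D$. Equations \eqref{e:K1}, \eqref{e:K3} have a unique bounded Borel solution on the strip, and the two solutions agree where $2z+s<2L$. For the solution on the strip, the gain $K(s)=(k_1,k_2)(L,s)$ is Lipschitz on $[0,\infty)$, and
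\begin{equation}\label{e:Kb}
|k_1(z,s)|+|k_2(z,s)|\le CR^*(s),\qquad |K'(s)|\le CR^*(s)\quad\text{for a.e. }s.
\end{equation}
In particular, these kernels vanish for $s\ge\ell$.
\end{theorem}

The proof is in Appendix~A. In \eqref{e:tr} we use the solution on the strip.

\begin{theorem}\label{t:trans}
For every wave on $\mathbb R$, with no boundary conditions imposed, $\upsilon$ is constant on the lines $z+t=\mathrm{const}$. Consequently, with $y(t)=(\alpha,\beta)(L,t)$,
\begin{equation}\label{e:id}
\phi(t+L)+\int_0^\ell R(s)\beta(0,t+L-s)\,ds=\alpha(L,t)+\int_0^\ell K(s)\cdot y(t-s)\,ds .
\end{equation}
\end{theorem}

\begin{proof}
Fix $t_0$ and let $\Phi(z)=\upsilon(z,t_0-z)$. The substitution $r=s+2z$ in the term with $k_2$ gives
\[
\Phi(z)=\alpha(z,t_0-z)+\int_0^\infty P_1(z,s)\,ds+\int_{2z}^\infty P_2(z,r)\,dr,
\]
where
\[
P_1(z,s)=k_1(z,s)\alpha(z,t_0-z-s),\qquad P_2(z,r)=k_2(z,r-2z)\beta(z,t_0+z-r).
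\]
Both integrands have bounded support. By \eqref{e:K1}, \eqref{e:K3} and \eqref{e:ab}, they are uniformly Lipschitz in $z$, and
\[
\partial_zP_1=-h_2k_2\alpha+h_1k_1\beta,\qquad \partial_zP_2=-h_1k_1\beta+h_2k_2\alpha .
\]
Here the kernels are evaluated at $(z,s)$ and $\alpha,\beta$ at $(z,t_0-z-s)$, with $s=r-2z$ in the second formula. By Fubini's theorem $\Phi$ is absolutely continuous, and the integrals of these two derivatives cancel. The first term of $\Phi$ and the lower limit $2z$ leave
\[
\Phi'(z)=\big(h_1(z)-2k_2(z,0)\big)\beta(z,t_0-z)\quad\text{a.e.}
\]
This vanishes for $z<L$ by Theorem~\ref{t:kernel} and \eqref{e:K2}. Identity \eqref{e:id} is $\Phi(0)=\Phi(L)$ with $t_0=t+L$.
\end{proof}

\begin{remark}
Identity \eqref{e:id} has two uses. If the left end is fixed, it predicts the slope there, a time $L$ ahead, from tip data over a window of length $\ell$. Lemma~\ref{l:side} then takes the place of an inverse transform. If instead a string at rest is shaken at $z=0$, it gives $\phi=-R*\beta(0,\cdot)$ during the first round trip, which explains the word echo. This function is well known in inverse problems. For $a=0$ it is, up to normalization, the response function of \cite{AMRy} and the $A$-amplitude of Simon \cite{Sim}.
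\end{remark}

We now define the controller. For any signal $Y=(Y_1,\dots,Y_4)\in L^2_{\rm loc}[0,\infty)$, put $y=(y_1,y_2)=(Y_2+Y_3+a(L)Y_1,\,Y_1)$. For the true output this is $(\alpha,\beta)(L,\cdot)$. Let
\[
\mathcal SY(t)=y_1(t)+\int_0^tK(s)\cdot y(t-s)\,ds,\qquad
\mathcal DY(t)=K(0)\cdot y(t)+\int_0^tK'(s)\cdot y(t-s)\,ds,
\]
and
\begin{equation}\label{e:ctrl}
\mathcal C_\theta Y(t)=Y_3(t)+bY_1(t)-m\big[Y_4(t)+a(L)Y_2(t)+\mathcal DY(t)+\mu(t)\,\mathcal SY(t-\theta)\big].
\end{equation}
All gains in \eqref{e:ctrl} are bounded, and only measurements from $[t-\ell-\theta,t]\cap[0,\infty)$ enter.

\subsection{PT stability of the closed-loop system and the exact threshold}
\begin{theorem}\label{t:main}
For the string \eqref{e:w}, a tip controller that gives PT stability in time $T$ exists if and only if
\begin{equation}\label{e:cond}
T>2L\qquad\text{and}\qquad T\ge2L+\ell .
\end{equation}
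More precisely, the following statements hold.
\begin{itemize}
\item[(i)] Let $T>2L$, $\theta=(T-2L)/2$ and $U=\mathcal C_\theta(Y+n)$, where the sensor noise $n$ and the disturbance $d$ are in $L^2_{\rm loc}[0,\infty)$. For each $X_0\in\mathcal X$ the closed loop has a unique solution, and for all $t\ge0$
\begin{equation}\label{e:iss}
\|X(t)\|\le C\varsigma(t)\|X_0\|+C\|(d,n)\|_{L^2(t-2L-\ell-5\theta,\;t)},
\end{equation}
where $\varsigma(t)=1$ for $t<T$ and $\varsigma(t)=R^*(t-2L)$ for $t\ge T$. If \eqref{e:cond} holds and $d$ and $n$ vanish, then $X$ and $U$ vanish on $[T,\infty)$, and $\|U\|_{L^2(0,T)}\le C\|X_0\|$.
\item[(ii)] If $0<T\le2L$, there is $X_0\in\mathcal X$ for which no input in $L^2_{\rm loc}[0,T)$ gives $\mathcal E(t,L)\to0$ as $t\uparrow T$.
\item[(iii)] If $2L<T<2L+\ell$, there is $X^*\in\mathcal X$, of arbitrarily small norm, such that no tip controller gives $\mathcal E(t,L)\to0$ as $t\uparrow T$ for both initial states $0$ and $X^*$.
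\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the closed loop.} By linearity of $\mathcal C_\theta$, condition \eqref{e:wc} with $U=\mathcal C_\theta(Y+n)$ is equivalent to
\begin{equation}\label{e:cl}
(w_{tt}+w_{zt})(L,t)=-a(L)Y_2(t)-\mathcal DY(t)-\mu(t)\mathcal SY(t-\theta)+N(t),
\end{equation}
where $N=(d+\mathcal C_\theta n)/m$. Since the controller has finite memory,
\begin{equation}\label{e:N}
\|N\|_{L^2(t',t'')}\le C\|(d,n)\|_{L^2(t'-\ell-\theta,\,t'')}.
\end{equation}
The other terms on the right of \eqref{e:cl} involve only $Y_1,Y_2,Y_3$, so they are bounded by $C\sup_{s\le t}\|X(s)\|$. Lemma~\ref{l:wp} with $\nu=1$ gives a unique solution on every interval $[0,\tau]$. In particular $\mathcal C_\theta$ is a tip controller. The same lemma on $[0,T]$, with $N$ set to zero after time $t$, proves \eqref{e:iss} for $t<T$.

Put $\sigma=\mathcal SY$. Since $K$ is Lipschitz, $\dot\sigma=(w_{tt}+w_{zt}+aw_t)(L,\cdot)+\mathcal DY$. Thus \eqref{e:cl} says exactly that $\sigma$ solves \eqref{e:target}.

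\emph{Step 2: proof of (i).} Extend $w$ to $t<0$ by the free motion through $X_0$. The result is a wave on $\mathbb R$ with $\beta(0,\cdot)=0$, and $|y|\le C\|X_0\|$ on $[-2L,0]$. For $t\ge0$, identity \eqref{e:id} gives
\begin{equation}\label{e:split}
\phi(t+L)=\sigma(t)+\Delta(t),\qquad \Delta(t)=\int_{-2L}^0K(t-s)\cdot y(s)\,ds .
\end{equation}
By \eqref{e:Kb} and the monotonicity of $R^*$, we have $|\Delta(t)|+|\dot\Delta(t)|\le CR^*(t)\|X_0\|$. Let $t\ge T$, so that $t-2L\ge2\theta$. Lemma~\ref{l:side} and Theorem~\ref{t:target} yield
\[
\|X(t)\|\le C\|\sigma+\Delta\|_{H^1(t-2L,t)}\le C\|N\|_{L^2(t-2L-4\theta,\,t)}+CR^*(t-2L)\|X_0\|.
\]
Together with \eqref{e:N} this is \eqref{e:iss}. Under \eqref{e:cond} we have $\varsigma=0$ on $[T,\infty)$. The claims about $U$ follow from \eqref{e:wc} and the trace bound in Lemma~\ref{l:wp}.

\emph{Step 3: a necessary condition, and proof of (ii).} Let $w$ be a solution on $[0,T)$ with $\mathcal E(t,L)\to0$ as $t\uparrow T$, and put $t_*=\max\{0,T-L\}$. Letting $t_0\uparrow T$ in Lemma~\ref{l:speed}(a) shows that $\mathcal E(t,L-T+t)=0$ for $t_*<t<T$. Hence $\phi(t)=0$ for these $t$, and by continuity
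\begin{equation}\label{e:nec}
\phi(t_*)=0 .
\end{equation}
Suppose that $T\le2L$, so that $t_*\le L$. Take a free motion whose state at time $t_*$ has nonzero slope at $z=0$, and let $X_0$ be its state at time $0$. By Lemma~\ref{l:speed}(a), every solution from $X_0$ has the same nonzero value $\phi(t_*)$. This proves (ii).

\emph{Step 4: a motion that is invisible at the tip.} Assume that $\tau=T-2L\in(0,\ell)$. We construct a free motion $w^*$ with
\begin{equation}\label{e:hidden}
Y^*=0\ \text{ on }[0,\tau],\qquad \phi^*(\tau+L)\ne0 .
\end{equation}
By \eqref{e:R} there is $s_0\in(\tau,2L)$ with $R(s_0)\neq0$. Choose $0<\delta<\min\{s_0-\tau,\,2L-s_0\}$ so that $R$ has no zero on $[s_0,s_0+\delta]$. Then $\delta<L$, and $t_1=\tau+L-s_0$ satisfies
\begin{equation}\label{e:window}
t_1-(L-\delta)<0<\tau<t_1+(L-\delta).
\end{equation}
Take $f\in C_c^\infty(t_1-\delta,t_1)$ with $f\ge0$ and $f\not\equiv0$. By Lemma~\ref{l:wp} there is a wave $W$ on $\mathbb R$ that vanishes for $t\le t_1-\delta$, has $W(0,t)=f(t)$, and satisfies \eqref{e:wc} with $U=d=0$. Lemma~\ref{l:speed}(b) gives $W=0$ for $z\ge t-t_1+\delta$. By \eqref{e:window}, the tip data of $W$ therefore vanish on $(-\infty,\tau]$. Applying \eqref{e:id} to $W$ at $t=\tau$, we find
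\[
\phi_W(\tau+L)=-\frac1{\omega(0)}\int_{s_0}^{s_0+\delta}R(s)f(\tau+L-s)\,ds\neq0 .
\]
The state of $W$ at time $t_1$ lies in $\mathcal X$ and vanishes on $[\delta,L]$. Let $w^*$ be the free motion through this state at time $t_1$. Since $f=0$ after $t_1$, we have $w^*=W$ for $t\ge t_1$. As $\tau+L>t_1$, this gives $\phi^*(\tau+L)\ne0$. By Lemma~\ref{l:speed}(b), $w^*$ vanishes near the tip when $|t-t_1|<L-\delta$. In view of \eqref{e:window}, this proves \eqref{e:hidden}.

\emph{Step 5: proof of (iii).} Let $X^*$ be the state of $w^*$ at time $0$. Scaling $f$ makes it as small as we wish. Given a tip controller, let $\bar w$ and $\tilde w$ be the closed-loop solutions from $0$ and from $X^*$. On $[0,\tau]$ the solution $\bar w+w^*$ has the same input and the same output as $\bar w$. It is therefore a closed-loop solution from $X^*$, and uniqueness gives $\tilde w=\bar w+w^*$ on $[0,\tau]$. Apply Lemma~\ref{l:speed}(a) to $\tilde w-\bar w-w^*$ with $t_0=\tau$. Since $t_*=\tau+L$, we obtain
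\[
\tilde\phi(t_*)-\bar\phi(t_*)=\phi^*(\tau+L)\neq0 .
\]
So \eqref{e:nec} fails for at least one of the two solutions.
\end{proof}

The extra time $\ell$ is caused only by the lack of information, as the next result shows.

\begin{corollary}\label{c:state}
For every $T>2L$ there is a memoryless linear state feedback, with bounded periodic gains and using the trace $w_{zt}(L,t)$, under which every solution from $\mathcal X$ vanishes for $t\ge T$. For $T\le2L$ no controller gives PT stability in time $T$.
\end{corollary}

\begin{proof}
The second claim is Theorem~\ref{t:main}(ii). For the first, let $\theta=\min\{L,(T-2L)/2\}$. For a solution on $\mathbb R$ put $J(t)=\phi(t+L)-\alpha(L,t)$. By \eqref{e:id}, $J$ is $C^1$ and
\[
\dot J(t)=K(0)\cdot y(t)+\int_0^\ell K'(s)\cdot y(t-s)\,ds .
\]
For $X\in\mathcal X$, let $D(X)$ and $S(X)$ be the values of $\dot J(0)$ and $\phi(L-\theta)$ for the free motion through $X$ at time $0$. By Lemma~\ref{l:wp}, these are bounded linear functionals.

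Along any solution on $\mathbb R$ we have $S(X(t))=\phi(t+L-\theta)$, by Lemma~\ref{l:speed}(a). We also have $D(X(t))=\dot J(t)$. Indeed, replacing the solution after time $t$ by the free motion through $X(t)$ does not change $\dot J(t)$, by the displayed formula. Replacing it before time $t$ as well does not change $J$ on $[t,\infty)$, by the definition of $J$.

Now replace the last two terms in the bracket of \eqref{e:ctrl} by $D(X(t))+\mu(t)S(X(t))$. The closed loop is well posed by Lemma~\ref{l:wp}. After a free extension to $t<0$, the two identities show that $\sigma(t)=\phi(t+L)$ solves \eqref{e:target} with $N=0$. Theorem~\ref{t:target} and Lemma~\ref{l:side} give $X(t)=0$ for $t\ge2L+2\theta$.
\end{proof}

\begin{remark}
A disturbance with a known bound $|d|\le\bar d$ can be rejected exactly, with no loss of time, when $n=0$. In \eqref{e:ctrl}, replace the delayed term by the set-valued term
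\[
\Psi(\sigma)=\Big[\frac{\bar d}{m}+\frac{\pi}{4\theta}(1+\sigma^2)\Big]\operatorname{Sign}\sigma,\qquad\sigma=\mathcal SY(t),\qquad\operatorname{Sign}0=[-1,1].
\]
The tip equation becomes $\dot\sigma\in-\Psi(\sigma)+d/m$. This inclusion has a unique solution because $\Psi$ is maximal monotone, and Lemma~\ref{l:wp} with $G=\dot\sigma$ then determines $w$. While $\sigma\neq0$, the function $\arctan|\sigma|$ decreases at a rate of at least $\pi/(4\theta)$. Hence $\sigma=0$ for $t\ge2\theta$. Under \eqref{e:cond}, formula \eqref{e:split} and Lemma~\ref{l:side} give $X=0$ on $[T,\infty)$.
\end{remark}

\begin{remark}
Estimate \eqref{e:iss} concerns additive noise and disturbances. The law \eqref{e:ctrl} uses the slope rate to cancel the reflection at the payload, and such cancellations can be sensitive to small loop delays \cite{AAMD}. We make no claim of robustness to delays or to errors in the coefficients.
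\end{remark}

\subsection{Possible values of the threshold}
The number $\ell$ does not depend on $M$. Its dependence on the string is described next, with $g$ as in \eqref{e:g}.

\begin{theorem}\label{t:range}\leavevmode
\begin{itemize}
\item[(a)] $\ell=0$ if and only if $g\equiv0$.
\item[(b)] If $\rho,T_f,\gamma,\kappa$ are real analytic on $[0,1]$ and $g\not\equiv0$, then $\ell=2L$.
\item[(c)] For fixed $\rho,T_f,\gamma$, one has $\ell=2L$ for all $\kappa$ in an open dense subset of $C[0,1]$.
\item[(d)] Fix a uniform string with travel time $L$, and let $\ell_0\in[0,2L]$. There are strings with $\gamma=\kappa=0$, the same $L$, and $\ell=\ell_0$, whose density and tension are arbitrarily close in $C^2$ to the uniform ones.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $g\equiv0$, the kernels vanish. If $\ell=0$, then \eqref{e:Kb} gives $h_1(z)=2k_2(z,0)=0$ for $z<L$.

(b) We use the series \eqref{e:series} of Appendix~A. Let $\Sigma=\{\xi\in\mathbb C:|\operatorname{Im}\xi|\le\varepsilon\operatorname{Re}\xi\}$. For small $\varepsilon>0$, the functions $h_1,h_2$ are holomorphic near $\Sigma\cap\{\operatorname{Re}\xi\le L\}$. Put
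\[
\mathbb D_\varepsilon=\{(z,s)\in\Sigma^2:\operatorname{Re}(2z+s)\le2L\},
\]
and take the integrals in \eqref{e:W} along straight segments. The points $(\eta,r)$ then stay in $\mathbb D_\varepsilon$. If $(z,s)$ is an interior point, so are all those with $\eta r\ne0$. The terms of \eqref{e:series} are thus continuous on $\mathbb D_\varepsilon$ and holomorphic in its interior. They obey the same factorial bound, with $|s|$ in place of $s$ and larger constants, so the series converges uniformly. Letting $z\downarrow0$ shows that $R$ is real analytic on $(0,2L)$. By (a) it is not identically zero, so it vanishes on no interval.

(c) Fix $h_2$. The term of index $j$ in \eqref{e:series} is a continuous homogeneous polynomial of degree $j+1$ in $h_1$. By the factorial bound, the map
\[
\mathcal R:C[0,L]\to C[0,L],\qquad \mathcal R(h_1)(z)=2k_2(0,2z),
\]
with $k_2$ the solution on $\mathbb D$, is analytic on the whole space. Also $\mathcal R(0)=0$, and the derivative of $\mathcal R$ at $0$ is the identity. The analytic functional $h_1\mapsto\mathcal R(h_1)(L)$ is therefore not identically zero, so its zero set is closed and has empty interior. Outside this set $R(2L^-)\neq0$, and hence $\ell=2L$. Finally, $\kappa\mapsto h_1$ is an affine homeomorphism from $C[0,1]$ onto $C[0,L]$.

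(d) Take $a=0$, so that $h_2=1$ and $h_1=q$. By the inverse function theorem, for small $\varepsilon>0$ there is $q_\varepsilon\in C[0,L]$ with $\mathcal R(q_\varepsilon)(z)=\varepsilon\max\{\ell_0-2z,0\}$, and $q_\varepsilon\to0$ as $\varepsilon\to0$. Its echo has duration $\ell_0$. Let $\zeta_0$ be the constant value of $\zeta$ for the uniform string, and solve $\zeta''=q_\varepsilon\zeta$ with $\zeta(0)=\zeta_0$ and $\zeta'(0)=0$. Then $\zeta\to\zeta_0$ in $C^2$, so $\zeta>0$ for small $\varepsilon$. The string with $\rho(x)=L\zeta(Lx)^2$ and $T_f(x)=\zeta(Lx)^2/L$ has travel time $L$ and potential $q_\varepsilon$.
\end{proof}

\section{Examples}
The following cases can be settled in closed form, so no simulation is needed.

\medskip\noindent\textbf{The uniform string.} Let $\rho=\rho_0$ and $T_f$ be constant, let $\gamma=\kappa=0$, and put $c=\sqrt{T_f/\rho_0}$. Then $g=0$ and $K=0$, and \eqref{e:ctrl} reads
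\[
u(t)=T_f\,p_x(1,t)-Mc\,p_{xt}(1,t)-M\mu(t)\,(p_t+c\,p_x)(1,t-\theta),\qquad\theta=\frac T2-\frac1c .
\]
This law stops the string by any prescribed time $T>2/c$. For the values $\rho_0=1$ and $T_f=45$ used in \cite{ZYWZ}, the threshold is $2/\sqrt{45}\approx0.298$\,s.

\medskip\noindent\textbf{Viscous damping.} Add a constant damping $\gamma\ne0$. Then $g=-\gamma^2/(4\rho_0^2)$, and by Theorem~\ref{t:range}(b) the feasible times for tip feedback are exactly $T\ge4/c$. Arbitrarily weak damping thus doubles the time needed for exact rest. The obstruction is small in amplitude, however. By \eqref{e:series}, $\|R\|_\infty=O(\gamma^2)$ as $\gamma\to0$. For fixed $T>2/c$ and no perturbations, \eqref{e:iss} therefore leaves a residual $O(\gamma^2)\|X_0\|$ after time $T$.

\medskip\noindent\textbf{A hanging cable.} Let $\rho=\rho_0$, $\gamma=\kappa=0$ and $T_f(x)=g_0(M+\rho_0(1-x))$, where $g_0$ is the acceleration of gravity. Then $\zeta^2$ is affine in $z$, with slope $-g_0\rho_0/2$, and $g=-g_0^2\rho_0/(16T_f)\neq0$. By Theorem~\ref{t:range}(b), the feasible times for tip feedback are exactly
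\[
T\ge4L=\frac{8\big(\sqrt{M+\rho_0}-\sqrt M\big)}{\sqrt{g_0\rho_0}} .
\]

\section{Conclusion}
For the nonuniform string \eqref{e:plant} with initial states in $H^2\times H^1$, the times in which tip feedback can remove the energy are exactly those with $T>2L$ and $T\ge2L+\ell$. One identity, obtained from a Volterra transform in time, gives both the controller and the obstruction. The controller is linear, has bounded gains and finite memory, and tolerates additive noise and input disturbances. Robustness to loop delays, and the corresponding thresholds for networks of strings, are not treated here.

\section*{Appendix A. Proof of Theorem~\ref{t:kernel}}
\emph{The triangle.} Insert \eqref{e:K1} into \eqref{e:K2} and substitute $r=s+2z-2\xi$. This gives $k_2=F_0+\mathcal Wk_2$, where $F_0(z,s)=\frac12h_1(z+s/2)$ and
\begin{equation}\label{e:W}
\mathcal Wk(z,s)=-\frac12\int_0^sh_1(\xi_r)\int_0^{\xi_r}h_2(\eta)k(\eta,r)\,d\eta\,dr,\qquad\xi_r=z+\frac{s-r}2 .
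\end{equation}
Since $2\eta+r\le2z+s$, the operator $\mathcal W$ acts on $C(\mathbb D)$. With $\Lambda=\frac L2\|h_1\|_\infty\|h_2\|_\infty$, induction gives $|\mathcal W^jk(z,s)|\le\|k\|_\infty(\Lambda s)^j/j!$. The unique continuous solution is therefore
\begin{equation}\label{e:series}
k_2=\sum_{j\ge0}\mathcal W^jF_0,\qquad|\mathcal W^jF_0(z,s)|\le\frac{\|h_1\|_\infty}2\,\frac{(\Lambda s)^j}{j!}.
\end{equation}

\emph{The strip.} Write \eqref{e:K1}, \eqref{e:K3} as $k=F+\mathcal Vk$, with $k=(k_1,k_2)$ and $F=(0,R(s+2z))$. Use the maximum norm on $\mathbb R^2$, and let $H=\max_i\|h_i\|_\infty$. The value $\mathcal Vk(z,s)$ involves only points $(\xi,s')$ with $\xi\le z$ and $s'\ge s$. For any bounded Borel $F$, induction gives
\[
|\mathcal V^jF(z,s)|\le\frac{(Hz)^j}{j!}\sup_{\xi\in[0,L],\,s'\ge s}|F(\xi,s')|.
\]
Hence there is a unique bounded Borel solution, and
\begin{equation}\label{e:res}
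|(I-\mathcal V)^{-1}F(z,s)|\le e^{HL}\sup_{\xi\in[0,L],\,s'\ge s}|F(\xi,s')| .
\end{equation}
This proves the first bound in \eqref{e:Kb}.

\emph{Agreement.} The points $(\xi,s')$ above also satisfy $2\xi+s'\le2z+s$. Uniqueness therefore holds on the set $\{2z+s<2L\}$ by itself. On this set the solution from the triangle satisfies \eqref{e:K3}, as one sees by subtracting \eqref{e:K2} at $(0,s+2z)$ from \eqref{e:K2} at $(z,s)$. So the two solutions agree there.

\emph{The Lipschitz bound.} The pair $\tilde k=(k_1,\,k_2-R(s+2z))$ solves $\tilde k=(P,0)+\mathcal V\tilde k$, where
\[
P(z,s)=-\int_0^zh_2(\xi)R(s+2\xi)\,d\xi=-\frac12\int_s^{s+2z}h_2\Big(\frac{r-s}2\Big)R(r)\,dr .
\]
Since $h_2\in C^1$, the last expression shows that $|P(z,s+\eta)-P(z,s)|\le C\eta R^*(s)$ for $\eta>0$. The operator $\mathcal V$ commutes with the shift $s\mapsto s+\eta$. Applying \eqref{e:res} to the increments gives $|\tilde k(z,s+\eta)-\tilde k(z,s)|\le C\eta R^*(s)$. Finally, $R(s+2L)=0$ for $s\ge0$, so $\tilde k(L,\cdot)=K$. \qed

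\section*{Appendix B. Proofs of the lemmas}
\begin{proof}[Proof of Lemma~\ref{l:wp}]
Consider first $w_{tt}-w_{zz}=F$, with $F\in C^1([0,\tau];L^2)$ given, $\Gamma=0$ and $X_0=(w_0,w_1)$. The functions $\chi_\pm$ must solve
\begin{gather*}
(\partial_t\mp\partial_z)\chi_\pm=F_t,\qquad\chi_\pm(\cdot,0)=w_0''+F(\cdot,0)\pm w_1',\\
\chi_-(0,t)=2f''(t)-\chi_+(0,t),\qquad(1+\nu)\chi_+(L,t)=2G(t)-(1-\nu)\chi_-(L,t).
\end{gather*}
Integration along characteristics gives a unique solution in $C([0,\tau];L^2)$. Its $L^2$ norms on all horizontal and vertical segments are at most
\[
C\big(\|X_0\|+\|F(\cdot,0)\|_{L^2}+\|F_t\|_{L^1(0,\tau;L^2)}+\|G\|_{L^2}+\|f''\|_{L^2}\big),
\]
with $C$ uniform for bounded $\tau$. Define $w$ by integrating $w_{tt}=(\chi_++\chi_-)/2$ twice in time from $X_0$. The transport equations give $w_{zt}=(\chi_+-\chi_-)/2$, and then $w_{zz}=w_{tt}-F$. So $w$ has the required regularity and solves the problem.

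In the general case, insert $F=-2aw_t-qw$ and replace $G$ by $G+\Gamma X$. This defines an affine map on the functions in $C(H^2)\cap C^1(H^1)\cap C^2(L^2)$ with initial state $X_0$ and with $w(0,\cdot)=f$. For the difference of two such functions $F(\cdot,0)=0$, so on an interval of length $\tau_0$ the map has Lipschitz constant at most $C(\tau_0+\sqrt{\tau_0})$. It is a contraction for a small $\tau_0$ independent of the data. Repeat the argument on successive intervals, where the earlier values entering $\Gamma X$ are known. Finitely many steps give existence, uniqueness and the estimate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:speed}]
By time reversal we may take $t\ge t_0$. The density $Q=w_t^2+w_z^2+w^2$ satisfies $Q_t\le2(w_tw_z)_z+CQ$. When $Q$ is integrated over an interval, an endpoint that moves inward at unit speed contributes $\pm2w_tw_z-Q\le0$ to the time derivative.

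For (a), integrate over $[0,L-(t-t_0)]$. The flux at $z=0$ vanishes, and Gronwall's inequality gives the estimate. Applying it to a difference of two waves gives the last claim for $|t-t_0|<L$, and continuity of $w_z$ covers $|t-t_0|=L$.

For (b), integrate over $[\delta+t-t_0,L]$ and add $(mw_t^2+w^2)(L,t)$. By \eqref{e:wc}, the terms at $z=L$ in the derivative sum to $2(1-b)ww_t$. The total quantity vanishes at $t_0$, so Gronwall's inequality shows that it stays zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:side}]
Let $V=(w,\,w_t+w_z,\,w_t-w_z,\,\chi_+,\,\chi_-)$ and $(\lambda_i)=(0,1,-1,1,-1)$. By \eqref{e:wa} and \eqref{e:chi}, $(\partial_z-\lambda_i\partial_t)V_i=(BV)_i$ for a bounded matrix $B(z)$. Hence
\[
V_i(z,s)=V_i(0,s+\lambda_iz)+\int_0^z(BV)_i\big(\xi,s+\lambda_i(z-\xi)\big)\,d\xi .
\]
Let $A(z)$ be the $L^2$ norm of $V(z,\cdot)$ on $\{|s-t|\le L-z\}$. Minkowski's inequality gives $A(z)\le CA(0)+C\int_0^zA$, so $A(z)\le CA(0)$. By \eqref{e:wb}, $A(0)\le C\|w_z(0,\cdot)\|_{H^1(t-L,t+L)}$.

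For the four components with $\lambda_i=\pm1$, set $s=t$ in the formula and take the $L^2$ norm in $z$. The result is at most $A(0)+C\int_0^LA\le CA(0)$. This bounds $w_t$, $w_z$, $w_{tt}$ and $w_{zt}$ in $L^2(0,L)$. The bounds for $w$ and $w_{zz}$ follow from \eqref{e:wb} and \eqref{e:wa}.
\end{proof}

\end{document}
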